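\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{question}{Question}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Xin}{\mathcal{X}^{in}}
\newcommand{\Xout}{\mathcal{X}^{out}}
\newcommand{\Popt}{\Pi^{opt}}
\newcommand{\Pmax}{\Pi^{max}}
\newcommand{\Phide}{\Pi^{hide}}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\far}{far}

\title{Sharp Location Privacy Guarantees from the Cache Hit Ratio in the Cooperative Obfuscation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
A shared cache of query results protects the users of a location-based service, and its hit ratio is a common proxy for that protection. We determine what a hit ratio $p$ guarantees in the cooperative obfuscation game of Hong and Duan. In this game, a user covered by the cache may send any query, an uncovered user must query near his true location, and privacy is the expected Euclidean error of a Bayesian adversary. We measure it as a fraction of the error of an adversary who knows only the prior. For every prior and every cache, the user can secure the fraction $\min\{1,p/(1-p)\}$ on a line. In dimension $d\ge2$, an explicit decoy rule secures $p/\sqrt{p^2+(1-p)^2}$. Both bounds are best possible. For caches that become evenly spread as the service radius tends to zero, we find the exact worst-case fraction in every dimension, and we show that no other placement has a better worst case. For such caches and any prior with a density, a limiting hit ratio above $d/(d+1)$ eventually makes the fraction exactly one. This constant, two thirds in the plane, cannot be lowered. The main tool is a sharp inequality for the nearest and farthest distances to a set, which contains Jung's theorem and the Minkowski--Radon theorem as special cases.
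\end{abstract}

\begin{IEEEkeywords}
Location privacy, crowdsourced cache, hit ratio, decoy queries, Bayesian adversary, Jung-type inequalities.
\end{IEEEkeywords}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}
\IEEEPARstart{A}{ query} to a location-based service (LBS) tells the platform roughly where its sender is. One defence is to perturb the reported location. Against a Bayesian adversary, the best perturbation on a finite map solves a linear program \cite{shokri12}. However, a user who needs results within distance $Q$ of his position cannot force an error above $Q$, since the adversary may simply believe the report.

Caching removes this limit. Users store the answers to their queries, and a later user who finds a useful answer no longer depends on the platform \cite{shokri14,niu15,jin}. Such systems are often assessed through their \emph{hit ratio}, the probability that the cache serves the user. For example, Niu \emph{et al.} \cite{niu15} relate the hit ratio to an entropy measure of privacy, and Jin and Papadimitratos \cite{jin} measure it in traffic simulations.

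Hong and Duan \cite{hong} combined the two defences in one game. They observed that a user who is served by the cache should still query, because his unconstrained query can confuse the adversary. They solve discretized instances by linear programming. For the uniform prior on an interval, they also analyze a two-point reporting scheme, and they derive its asymptotic optimality from the eventual coverage of the whole interval. These results do not say what a partly filled cache guarantees under a general prior.

\begin{question}
If only the hit ratio is known, how much privacy can a user secure, and with which query?
\end{question}

Two caches with the same hit ratio can protect very differently. A system that prefetches entries can also choose where to put them.

\begin{question}
How much can the placement of the cache improve the worst-case guarantee?
\end{question}

Finally, the most that a user can hope for is that his query does not reduce the adversary's error at all. We call this \emph{full privacy}.

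\begin{question}
Does full privacy need a hit ratio of one, or is there a smaller threshold?
\end{question}

The closest mathematical model that we know comes from economics. Dworczak and Smolin \cite{ds} study an adviser who is truthful with a fixed probability and otherwise sends an arbitrary message. They show that an optimal listener uses a \emph{trust region}, derive thresholds on the probability of truthfulness above which advice is useful, and solve the cases of two states and of two actions. With two states, the threshold is $1/2$. Gradwohl \cite{gradwohl} extends the two-state model to several advisers. Our Lemma~\ref{lem:dual} is a version of the trust-region idea, and our evenly spread limit is a model of their type with Euclidean loss. Our contribution is the sharp value guarantee over all priors in $\R^d$. We also treat arbitrary caches, where the freedom to lie depends on the location.

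Our results concern a single query and expected Euclidean error. They are as follows.

\begin{itemize}
\item \emph{Exact guarantee of an arbitrary cache:}
For every prior, cache and $Q>0$, a hit ratio $p$ secures the fraction $\min\{1,p/(1-p)\}$ of full privacy on a line, and $p/\sqrt{p^2+(1-p)^2}$ in higher dimensions. Both fractions are optimal. The second is achieved by a closed-form decoy rule (Proposition~\ref{prop:any}).

\item \emph{A sharp near--far inequality:}
Every compact set in $\R^d$ has a centre such that a given weighted average of the nearest and farthest distances to the set is at least $\beta_d(p)$ times the distance to the centre. We find the best constant $\beta_d(p)$ for all dimensions $d$ and weights $p$ (Proposition~\ref{prop:geo}).

\item \emph{Exact guarantee of an evenly spread cache:}
A cache secures the fraction $\beta_d(p)$, up to an explicit error that measures its unevenness. For priors concentrated near the vertices of a regular simplex and small enough $Q$, no cache does appreciably better (Proposition~\ref{prop:even}).

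\item \emph{Threshold for full privacy:}
For evenly spread caches with $Q\to0$, every prior with a density has a sharp threshold for exactly full privacy. It lies between $1/2$ and $d/(d+1)$, and neither bound can be improved (Proposition~\ref{prop:threshold}).
\end{itemize}

Section~\ref{sec:model} sets up the game. Sections~\ref{sec:any}, \ref{sec:even} and \ref{sec:threshold} answer the three questions in turn. Section~\ref{sec:compare} compares the guarantees with hiding, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

We first recall the game of \cite{hong}, for a general prior and dimension. We then reduce the adversary's problem to the choice of a finite set.

\subsection{The Query Game with a Shared Cache}

Let $\M\subset\R^d$ be compact and convex with nonempty interior, and let $|\cdot|$ be the Euclidean norm. Users with independent locations query one after another. We fix one user and condition on the earlier queries, which form a finite \emph{cache} $C\subset\M$. His location $X$ has law $\psi$, a Borel probability measure on $\M$ that is not a point mass. His \emph{service flexibility} is a radius $Q>0$. The covered and uncovered sets are
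\[
\Xin=\{x\in\M: |x-c|\le Q\text{ for some }c\in C\}
\]
and $\Xout=\M\setminus\Xin$. The \emph{hit ratio} is $p=\psi(\Xin)$, and we always write $q=1-p$. For $0<p<1$, the conditional laws of $X$ on the two sets are $\psi^{in}$ and $\psi^{out}$.

\begin{defn}[Strategy and privacy gain]
A strategy is a Markov kernel $f$ that draws a query $X'\in\M$ given $X$, subject to $|X'-X|\le Q$ whenever $X\in\Xout$. Its privacy gain is
\[
\Pi(f)=\inf_g\E|X-g(X')|,
\]
where $g$ ranges over Borel maps $\M\to\R^d$. We put $\Popt=\sup_f\Pi(f)$.
\end{defn}

Thus the adversary knows $\psi$, $C$, $Q$ and $f$. Restricting its guesses to $\M$ changes nothing, because projection onto $\M$ increases no distance to a point of $\M$.

The adversary can always ignore the query. Hence
\begin{equation}\label{eq:max}
\Popt\le\Pmax:=\min_{z\in\R^d}\E|X-z|.
\end{equation}
We say that the cache gives \emph{full privacy} if some strategy has $\Pi(f)=\Pmax$. This is a statement about estimation error. It does not make $X'$ independent of $X$; see \cite{oya} on the limits of expected error as a privacy measure.

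Fix a minimizer $z$ in \eqref{eq:max}, that is, a geometric median. Put $u(x)=(x-z)/|x-z|$ for $x\ne z$. The directional derivatives of the objective at $z$ are nonnegative, so $|\int_{x\ne z}u\,d\psi|\le\psi(\{z\})$. We can therefore choose $u(z)$ in the unit ball so that
\begin{equation}\label{eq:balance}
\int u\,d\psi=0.
\end{equation}

\subsection{The Adversary's Set of Guesses}

For a nonempty compact set $A\subset\R^d$, define
\[
\near_A(x)=\min_{a\in A}|x-a|,\quad \far_A(x)=\max_{a\in A}|x-a|.
\]
Suppose that the adversary only guesses points of $A$. It can steer its guess close to the best point for an uncovered user, while a covered user can trigger the worst point. This suggests the cost
\[
\Phi(A)=\int_{\Xout}\near_A\,d\psi+\int_{\Xin}\far_A\,d\psi .
\]
Let $V$ be the infimum of $\Phi(A)$ over nonempty finite sets $A$.

\begin{lemma}\label{lem:dual}
Some strategy has $\Pi(f)\ge V$, and $\Popt\le V+2qQ$.
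\end{lemma}

Service flexibility thus adds at most $2qQ$ to $V$. Its other effect is to enlarge the covered set.

\section{Privacy Guarantee of an Arbitrary Cache}\label{sec:any}

In this section we assume nothing about the positions of the cached queries. We first give a query rule and then show that, for $d\ge2$, no rule has a better worst case.

\begin{defn}[Decoy rule]\label{def:decoy}
Let $0<p<1$, and put $m=\int u\,d\psi^{out}$ and
\[
w(x,y)=p\,u(x)-q\,\bigl(u(y)-m\bigr).
\]
An uncovered user queries his true location. A covered user at $x$ draws his query $y$ from the law proportional to $|w(x,y)|\,\psi^{out}(dy)$. If this measure is zero, he draws from $\psi^{out}$.
\end{defn}

A covered user therefore imitates an uncovered one. When $m=0$, he prefers locations in the opposite direction from the median. He can sample the rule by drawing $y$ from $\psi^{out}$ and accepting it with probability $\frac23|w(x,y)|$. If $\psi(\{z\})=0$, this takes at most six draws on average (Appendix~\ref{app:any}). Only the two vectors $z$ and $m$ have to be computed beforehand.

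\begin{prop}\label{prop:any}
For $0<p<1$, let
\[
\alpha_d(p)=\begin{cases}
\min\{1,p/q\},& d=1,\\[2pt]
p/\sqrt{p^2+q^2},& d\ge2.
\end{cases}
\]
\begin{enumerate}
\item[(i)] For every prior, every $Q>0$ and every cache with hit ratio $p$, some strategy has $\Pi(f)\ge\alpha_d(p)\,\Pmax$. For $d\ge2$, the decoy rule is such a strategy.
\item[(ii)] For every $d$ and $p$, some instance with hit ratio $p$ has $\Popt=\alpha_d(p)\,\Pmax$.
\end{enumerate}
\end{prop}

Proposition~\ref{prop:any} answers Question~1. It holds for each realized cache, so it applies to every user in the sequence, whatever the query order and whatever the earlier users did. It also separates a road from a city.

\begin{corol}
On a line, every cache with $p\ge1/2$ gives full privacy. For $d\ge2$, no hit ratio below one guarantees full privacy for all priors and caches.
\end{corol}

In the worst planar instance, the uncovered users live east and west of the median, and the covered users live north and south of it. Moving a guess slightly to the east gains on eastern users at first order, and loses on covered users only at second order. Thus even a large covered majority cannot deter the adversary from using the query.

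\section{Privacy Guarantee of an Evenly Spread Cache}\label{sec:even}

The last example suggests that covered and uncovered users should be mixed. We quantify mixing, state the geometric inequality that governs it, and derive the privacy guarantee.

\subsection{Evenly Spread Caches}

\begin{defn}[Unevenness]
The unevenness of a cache is
\[
\delta=\sup_{\xi}\Bigl|\int_{\Xin}\xi\,d\psi-p\int_{\M}\xi\,d\psi\Bigr|,
\]
where $\xi$ ranges over $1$-Lipschitz functions on $\M$. For a fixed prior, a sequence $(C_n,Q_n)$ is \emph{evenly spread with limit $p$} if $Q_n\to0$, $p_n\to p$ and $\delta_n\to0$.
\end{defn}

Such caches can be built without knowing the prior. For $\lambda>0$, let $\tau_d(\lambda)$ be the fraction of $\R^d$ covered by the unit balls centred on $\lambda\mathbb Z^d$.

\begin{lemma}\label{lem:grid}
If $\psi$ has a density and $Q_n\to0$, then the grid caches $C_n=\M\cap\lambda Q_n\mathbb Z^d$ are evenly spread with limit $\tau_d(\lambda)$. Every limit in $(0,1)$ occurs for some $\lambda$.
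\end{lemma}

The difference $\Phi(A)-\int(q\near_A+p\far_A)\,d\psi$ equals $\int(\mathbf 1_{\Xin}-p)(\far_A-\near_A)\,d\psi$, and $\far_A-\near_A$ is $2$-Lipschitz. Hence
\begin{equation}\label{eq:even}
\Bigl|\Phi(A)-\int(q\near_A+p\far_A)\,d\psi\Bigr|\le2\delta .
\end{equation}
It remains to compare the integrand with the distance to a single guess.

\subsection{A Sharp Near--Far Inequality}

Let $J_d=\sqrt{(d+1)/(2d)}$ and $\bar p_d=1/(1+J_d)$. Define $\beta_d(p)=2J_d\,p$ for $0\le p\le\bar p_d$, and $\beta_d(p)=1$ for $p\ge d/(d+1)$. Between these two values of $p$, define
\begin{equation}\label{eq:beta}
\beta_d(p)=\Bigl(1+\frac1d\Bigr)q+\sqrt{\Bigl(1-\frac1{d^2}\Bigr)(2p-1)} .
\end{equation}
The function $\beta_d$ is continuous, and it is less than one for $p<d/(d+1)$. On a line, $\beta_1(p)=\min\{2p,1\}$. In the plane, $\beta_2(p)=\sqrt3\,p$ up to $\bar p_2\approx0.536$, and $\beta_2$ reaches one at $p=2/3$.

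\begin{prop}\label{prop:geo}
For every nonempty compact $A\subset\R^d$ and every $p\in[0,1]$, there is a point $z_A$ such that
\begin{equation}\label{eq:geo}
q\near_A(x)+p\far_A(x)\ge\beta_d(p)\,|x-z_A|
\end{equation}
for all $x\in\R^d$. The constant $\beta_d(p)$ is best possible for every $d$ and $p$.
\end{prop}

Two classical theorems are special cases (see \cite{dgk} for background). Taking $p=1/2$ and $x\in A$ gives Jung's bound $\operatorname{diam}(A)\sqrt{d/(2d+2)}$ on the circumradius. Taking $p=d/(d+1)$ and $|x|\to\infty$ gives the Minkowski--Radon inclusion $A-z_A\subset-d\,(A-z_A)$ for convex $A$.

For $p\le1/2$, the inequality also follows from Gr\"unbaum's expansion theorem for pairwise intersecting balls \cite{grunbaum}, and our use of Helly's theorem is the standard first step in that subject. The value $\beta_2(1/2)=\sqrt3/2$ also appears in Fekete and Meijer's comparison of maximum matchings with minimum Steiner stars \cite{fm}. Brandenberg and K\"onig \cite{bk} connect the two classical theorems in another way, by sharpening Jung's bound for bodies of given asymmetry. To our knowledge, the range $1/2<p<d/(d+1)$ of Proposition~\ref{prop:geo} is new.

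\subsection{The Guarantee and Its Optimality}

Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in the unit sphere. For $0<\varepsilon\le1/5$, let $\psi_\varepsilon$ be uniform on the union of the balls of radius $\varepsilon$ about these vertices. For this prior, take $\M$ to be the ball of radius $2$ about the origin.

\begin{prop}\label{prop:even}
\leavevmode
\begin{enumerate}
\item[(i)] For every prior, every $Q>0$ and every cache,
\[
\Popt\ge\beta_d(p)\,\Pmax-2\delta .
\]
\item[(ii)] For the prior $\psi_\varepsilon$, every $Q\le1/2$ and every cache,
\[
\Popt\le(\beta_d(p)+\varepsilon)\,\Pmax .
\]
\end{enumerate}
\end{prop}

This answers Question~2. As $Q\to0$, a grid with limiting hit ratio $p$ secures the fraction $\beta_d(p)$ for every prior with a density. Part (ii) covers all caches, including uneven ones designed for the prior. At a given hit ratio, knowledge of the prior therefore does not improve the worst case.

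\section{Hit Ratio Threshold for Full Privacy}\label{sec:threshold}

Proposition~\ref{prop:even} leaves an error $2\delta$ even when $\beta_d(p)=1$. We now remove this error and find the threshold of each individual prior.

Suppose that $\psi$ has a density, and let $U=u(X)$ be the user's direction from the median. For nonempty finite $A\subset\R^d$, put $H(A)=\E\max_{a\in A}a\cdot U$. Define
\begin{equation}\label{eq:pstar}
s(\psi)=\sup_{A}\frac{H(A)}{H(-A)},\qquad p^*(\psi)=\frac{s(\psi)}{1+s(\psi)},
\end{equation}
where $A$ ranges over finite sets with at least two points. The number $s(\psi)$ measures the asymmetry of $U$. Also let
\[
\sigma=\min_{|e|=1}\E\max\{e\cdot U,0\}.
\]
Appendix~\ref{app:threshold} shows that $\sigma>0$ and that \eqref{eq:pstar} is well defined.

\begin{prop}\label{prop:threshold}
Let $\psi$ have a density.
\begin{enumerate}
\item[(i)] A cache gives full privacy if, for some $\rho>0$,
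\begin{equation}\label{eq:criterion}
\delta/\rho+\Pr(|X-z|<\rho)\le\sigma\,\bigl(p-p^*(\psi)\bigr).
\end{equation}
In particular, an evenly spread sequence with limit $p>p^*(\psi)$ gives full privacy for all large $n$.
\item[(ii)] An evenly spread sequence with limit $p<p^*(\psi)$ has $\limsup_n\Popt_n<\Pmax$.
\item[(iii)] We have $1/2\le p^*(\psi)\le d/(d+1)$. Centrally symmetric priors have $p^*(\psi)=1/2$, and $p^*(\psi_\varepsilon)\to d/(d+1)$ as $\varepsilon\to0$.
\end{enumerate}
\end{prop}

This answers Question~3. The threshold depends only on the directions of the population from its median. For the uniform prior on a square, it is $1/2$.

The upper value has a simple meaning for a prior on $d+1$ points. A user who names a uniformly random wrong point with probability $d/(d+1)$ sends an uninformative report. On $k$ points, the same recipe needs probability $1-1/k$. Proposition~\ref{prop:threshold} shows that, for Euclidean error, the dimension limits the required probability even when there is a continuum of locations.

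\begin{corol}\label{cor:grid}
Let $d=2$. If $\lambda<\sqrt{3\pi/2}\approx2.171$, then for every prior with a density and all sufficiently small $Q$, every cache that contains $\M\cap\lambda Q\mathbb Z^2$ gives full privacy. If $\lambda>\sqrt{3\pi/2}$, then for some $\M$ and some prior with a density, this grid alone fails to give full privacy for all sufficiently small $Q$.
\end{corol}

Later queries therefore cannot spoil a prefetched grid. Near the critical spacing, the grid has about $0.212/Q^2$ entries per unit area. Covering the whole map needs asymptotically $2/(3\sqrt3\,Q^2)\approx0.385/Q^2$ entries per unit area \cite{kershner}.

\section{Comparison with Hiding}\label{sec:compare}

Under hiding \cite{shokri14}, a covered user sends nothing. As in \cite{hong}, the adversary observes this silence. Let $\Phide$ be the best privacy gain under this restriction.

\begin{lemma}\label{lem:hide}
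Every instance satisfies
\[
p\,\Pmax-\delta\le\Phide\le p\,\Pmax+\delta+qQ .
\]
For every $d$ and $0<p<1$, the infimum of $\Phide/\Pmax$ over instances with hit ratio $p$ is zero.
\end{lemma}

\begin{table}[t]
\centering
\caption{Worst-case fraction of full privacy at hit ratio $p$, rounded from the closed forms. ``Even'' is the evenly spread limit.}
\label{tab:values}
\begin{tabular}{c|cc|cc|cc}
\hline
&\multicolumn{2}{c|}{Hiding}&\multicolumn{2}{c|}{Querying, line}&\multicolumn{2}{c}{Querying, plane}\\
$p$&Any&Even&Any&Even&Any&Even\\
\hline
$0.1$&0&0.100&0.111&0.200&0.110&0.173\\
$0.25$&0&0.250&0.333&0.500&0.316&0.433\\
$0.5$&0&0.500&1&1&0.707&0.866\\
$0.6$&0&0.600&1&1&0.832&0.987\\
$2/3$&0&0.667&1&1&0.894&1\\
$0.9$&0&0.900&1&1&0.994&1\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:values} quantifies the advice of \cite{hong} to keep querying. Under hiding, a hit ratio below one guarantees nothing by itself. In the evenly spread limit on the plane, querying multiplies the privacy of hiding by at least $\sqrt3$ whenever $0<p\le\bar p_2$.

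\section{Conclusion}\label{sec:conclusion}

We determined the exact worst-case privacy that a hit ratio provides in the cooperative obfuscation game, both for arbitrary caches and in the evenly spread limit. On a line, any cache that serves half of the population gives full privacy. In the plane, placement matters: for priors with a density, a sufficiently fine grid with any limiting hit ratio above two thirds suffices.

Two questions remain. Our strategy for the bound $\beta_d$ comes from a minimax argument, and we do not have a closed form for it. We also have not shown that self-interested users produce an evenly spread cache without prefetching. Proposition~\ref{prop:any} is unaffected by both points.

\appendices
\onecolumn

\section{Proof of Lemma~\ref{lem:dual}}

We use the following case of Sion's theorem \cite{sion}. Let $\mathcal F$ and $\mathcal G$ be compact convex subsets of topological vector spaces. If $L(f,g)$ is continuous and concave in $f$ for each $g$, and continuous and convex in $g$ for each $f$, then $\max_f\min_gL=\min_g\max_fL$.

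\begin{IEEEproof}
By compactness, there are a finite set $Y\subset\M$ and a Borel map $\eta:\M\to Y$ with $|x-\eta(x)|\le Q$ for all $x$. Let an uncovered user at $x$ query $\eta(x)$. Let a covered user at $x$ query $y\in Y$ with probability $f_y(x)$. The families $(f_y)$ with $f_y\ge0$ and $\sum_yf_y=1$ form a convex, weak-$*$ compact subset $\mathcal F$ of $L^\infty(\psi|_{\Xin})^Y$. An attack is an element $g$ of $\mathcal G=\M^Y$, and its error is
\[
L(f,g)=\int_{\Xout}|x-g(\eta(x))|\,\psi(dx)+\int_{\Xin}\sum_{y\in Y}f_y(x)\,|x-g(y)|\,\psi(dx).
\]
This is affine and weak-$*$ continuous in $f$, and convex and continuous in $g$. For fixed $g$, the first integrand is at least $\near_{g(Y)}(x)$. The second equals $\far_{g(Y)}(x)$ when $f$ selects a farthest guess. Thus $\max_fL(f,g)\ge\Phi(g(Y))\ge V$. By Sion's theorem, some $f$ has $\Pi(f)=\min_gL(f,g)\ge V$.

For the upper bound, fix a finite set $A$. Let $g(x')$ be a point of $A$ nearest to $x'$, with ties broken in a fixed order. For an uncovered user,
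\[
|x-g(x')|\le|x-x'|+\near_A(x')\le2Q+\near_A(x).
\]
For a covered user, the error is at most $\far_A(x)$. Every strategy therefore has $\Pi(f)\le\Phi(A)+2qQ$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:any}}\label{app:any}

\subsection{Lower bound for $d\ge2$}

Translate so that $z=0$. Then $u(x)\cdot x=|x|$ for all $x$. The definition of $m$ gives the first identity below. The second follows from \eqref{eq:balance}, which reads $p\int u\,d\psi^{in}+qm=0$:
\begin{equation}\label{eq:marginals}
\int w(x,y)\,\psi^{out}(dy)=p\,u(x),\qquad \int w(x,y)\,\psi^{in}(dx)=-q\,u(y).
\end{equation}
Let $Z(x)=\int|w(x,y)|\,\psi^{out}(dy)$. Since $u(y)-m$ has mean zero under $\psi^{out}$, the Cauchy--Schwarz inequality gives
\[
Z(x)^2\le p^2|u(x)|^2+q^2\int|u-m|^2\,d\psi^{out}\le p^2+q^2 .
\]
Hence the query of a covered user at $x$ has density at least $|w(x,y)|/\sqrt{p^2+q^2}$ with respect to $\psi^{out}$. This also holds if $Z(x)=0$.

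Write $\alpha=p/\sqrt{p^2+q^2}\le1$. For any Borel map $g:\M\to\M$,
\begin{align*}
\E|X-g(X')|
&\ge q\int|y-g(y)|\,\psi^{out}(dy)+\alpha\iint|w(x,y)|\,|x-g(y)|\,\psi^{in}(dx)\,\psi^{out}(dy)\\
&\ge\alpha\Bigl[q\int u(y)\cdot(y-g(y))\,\psi^{out}(dy)+\iint w(x,y)\cdot(x-g(y))\,\psi^{in}(dx)\,\psi^{out}(dy)\Bigr].
\end{align*}
By \eqref{eq:marginals}, the terms containing $g$ cancel. The bracket then equals $q\int|y|\,d\psi^{out}+p\int|x|\,d\psi^{in}=\Pmax$.

\subsection{Lower bound for $d=1$}

Let a finite set $A$ have convex hull $[c-R,c+R]$, and let $\alpha=\min\{1,p/q\}$. Then
\[
\near_A(x)\ge\max\{|x-c|-R,0\}\ge\alpha(|x-c|-R),\qquad \far_A(x)=|x-c|+R\ge\alpha|x-c|+R.
\]
Thus $\Phi(A)\ge\alpha\,\E|X-c|+(p-\alpha q)R\ge\alpha\,\Pmax$. Lemma~\ref{lem:dual} completes the proof of (i).

\subsection{Instances with equality}

Take $\M$ to be the unit ball. Both priors below are symmetric about the origin, which is therefore a median by convexity.

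For $d=1$, put mass $p$ at $0$ and mass $q/2$ at each of $\pm1$. Take $C=\{0\}$ and $Q<1$. The hit ratio is $p$, and $\Pmax=q$. Let the adversary guess $1$ if $x'\ge0$, and $-1$ otherwise. Its error is zero on uncovered users and one on covered users. Together with \eqref{eq:max}, this gives $\Popt\le\min\{p,q\}=\alpha_1(p)\Pmax$.

For $d\ge2$, let $e_1,e_2$ be the first two coordinate vectors. Put mass $q/2$ at each of $\pm qe_1$ and mass $p/2$ at each of $\pm pe_2$. Take $C=\{\pm pe_2\}$ and $Q<q$. The hit ratio is $p$, and $\Pmax=p^2+q^2$. Let the adversary guess $qe_1$ if $x'\cdot e_1\ge0$, and $-qe_1$ otherwise. Its error is zero on uncovered users and $\sqrt{p^2+q^2}$ on covered users. Hence $\Popt\le p\sqrt{p^2+q^2}=\alpha_d(p)\Pmax$.

In both cases, equality follows from (i). This proves (ii). \hfill$\blacksquare$

\subsection{Cost of sampling the decoy rule}

By \eqref{eq:balance}, $q|m|=p\,|\int u\,d\psi^{in}|$, so $q|m|\le\min\{p,q\}$. Thus $|w|\le p+q+q|m|\le3/2$, and $\frac23|w|$ is a valid acceptance probability. Suppose that $\psi(\{z\})=0$, so that $|u|=1$ almost surely. Then \eqref{eq:marginals} gives $Z(x)\ge p$. The triangle inequality gives $|w|\ge q-p-q|m|\ge1-3p$. Hence $Z(x)\ge\max\{p,1-3p\}\ge1/4$, and each draw is accepted with probability at least $1/6$.

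\section{Proof of Lemma~\ref{lem:grid}}

\begin{IEEEproof}
Let $\chi$ be the indicator of the union of the unit balls centred on $\lambda\mathbb Z^d$. It is periodic with mean $\tau=\tau_d(\lambda)$. For every $k\in L^1(\R^d)$,
\[
\int\chi(x/Q_n)\,k(x)\,dx\to\tau\int k(x)\,dx.
\]
Indeed, this follows for indicators of boxes by counting periods, and their linear span is dense in $L^1$.

The indicator of the covered set agrees with $\chi(x/Q_n)$ at all points of $\M$ farther than $Q_n$ from the boundary. The remaining points have $\psi$-measure tending to zero, since $\psi$ has a density and the boundary of a convex body is null. Therefore $\int_{\Xin_n}\xi\,d\psi\to\tau\int\xi\,d\psi$ for every continuous $\xi$. Taking $\xi=1$ gives $p_n\to\tau$.

Adding a constant to $\xi$ does not affect the expression that defines $\delta_n$. We may thus restrict to $1$-Lipschitz functions that vanish at a fixed point. By the Arzel\`a--Ascoli theorem, they form a compact set in the uniform norm. The linear functionals $\xi\mapsto\int(\mathbf 1_{\Xin_n}-p_n)\xi\,d\psi$ have norm at most one and tend to zero pointwise. They therefore tend to zero uniformly on this set, and $\delta_n\to0$.

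Finally, $\tau_d(\lambda)$ is the volume of $\{x\in[-\frac12,\frac12]^d:|x|\le1/\lambda\}$. It is continuous and nonincreasing, equals one for small $\lambda$, and tends to zero as $\lambda\to\infty$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:geo}}\label{app:geo}

\subsection{A parametrization of the constant}

Let $d\ge2$ and $\bar p_d\le p\le d/(d+1)$. Put $\theta=\arccos(1/d)$ and $\kappa=q/p$. Then $J_d=\cos(\theta/2)$ and $1/d\le\kappa\le J_d$. Hence there is a unique $\phi\in[0,\theta/2]$ with
\[
\kappa=\cos(\theta-\phi).
\]
Expanding $\cos(\theta-(\theta-\phi))$ gives $\cos\phi=\kappa/d+\sqrt{1-d^{-2}}\sqrt{1-\kappa^2}$. Since $p^2-q^2=2p-1$, formula \eqref{eq:beta} becomes
\begin{equation}\label{eq:param}
\beta_d(p)=q+p\cos\phi .
\end{equation}
At $p=\bar p_d$ we have $\phi=\theta/2$, and this equals $2J_d\,p$. At $p=d/(d+1)$ we have $\phi=0$, and it equals one. For smaller $p$ we have $\phi>0$, and it is less than one. This verifies the properties of $\beta_d$ stated in Section~\ref{sec:even}.

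\subsection{Reduction to the middle range}

Write $r_p=q\near_A+p\far_A$. If $A$ is a single point, take that point as $z_A$. We now assume that $A$ has at least two points.

For $p\le\bar p_d$, we have $r_p\ge(p/\bar p_d)\,r_{\bar p_d}$. For $p\ge d/(d+1)$, we have $r_p\ge r_{d/(d+1)}$. It thus suffices to treat $\bar p_d\le p\le d/(d+1)$.

If $d=1$, this range is the single value $p=1/2$. Let $A$ have convex hull $[c-R,c+R]$. Then $\near_A(x)\ge|x-c|-R$ and $\far_A(x)=|x-c|+R$, so $z_A=c$ works.

Let $d\ge2$. The endpoint $p=d/(d+1)$ follows from smaller values of $p$ by a limit. Indeed, \eqref{eq:geo} at a fixed $x\in A$ shows that the centres stay bounded, so a subsequence converges. We may therefore assume that $0<\phi\le\theta/2$. Write $r=r_p$ and $\beta=\beta_d(p)$, and note that $r>0$ everywhere and $\kappa<1$.

\subsection{The main argument}

Suppose that no point $z_A$ satisfies \eqref{eq:geo}.

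\emph{Step 1: at most $d+1$ balanced directions.}
The closed balls with centre $x$ and radius $r(x)/\beta$, for $x\in\R^d$, have no common point. Helly's theorem \cite{dgk} states that a family of compact convex sets in $\R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Let $x_i$ be the centres of such a subfamily. The function
\[
G(y)=\max_i\frac{|x_i-y|}{r(x_i)}
\]
attains a minimum greater than $1/\beta$. Translate everything so that the origin is a minimizer. Keep only the indices that attain the maximum in $G(0)$. They satisfy $r(x_i)<\beta|x_i|$, so we can put $u_i=x_i/|x_i|$.

The origin lies in the convex hull of these $u_i$. Otherwise, some vector has positive inner product with all of them, and a small step in its direction decreases $G$. After dropping zero coefficients, we have indices $1,\dots,k$, with $2\le k\le d+1$, and numbers $b_i>0$ such that
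\begin{equation}\label{eq:bary}
\sum_{i=1}^kb_iu_i=0,\qquad r(x_i)<\beta|x_i|\quad(1\le i\le k).
\end{equation}

\emph{Step 2: removing the lengths $|x_i|$.}
Let $a_i\in A$ be a point nearest to $x_i$, and put $h_i=u_i\cdot a_i$. Let $v$ be a unit vector with $v\cdot u_i\ge\cos\phi$. For any $j$, equations \eqref{eq:bary} and \eqref{eq:param} give
\[
\beta|x_i|>q|x_i-a_i|+p|x_i-a_j|\ge q\,u_i\cdot(x_i-a_i)+p\,v\cdot(x_i-a_j)\ge\beta|x_i|-qh_i-p\,v\cdot a_j .
\]
Therefore
\begin{equation}\label{eq:cap}
-v\cdot a_j<\kappa h_i\qquad\text{whenever }|v|=1\text{ and }v\cdot u_i\ge\cos\phi .
\end{equation}
Taking $j=i$ and $v=u_i$ shows that $h_i>0$.

For $i\ne j$, define $\omega_{ij}=\omega_{ji}\in[0,\pi]$ by $\cos\omega_{ij}=-u_i\cdot u_j$. If $\omega_{ij}\le\phi$, then \eqref{eq:cap} with $v=-u_j$ gives $h_j<\kappa h_i$. By symmetry, $h_i<\kappa h_j$ as well, which is impossible since $\kappa<1$. Hence $\omega_{ij}>\phi$, and the numbers
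\[
\gamma_{ij}=\gamma_{ji}=\frac{\sin\phi}{\sin(\omega_{ij}-\phi)}
\]
are finite and positive.

\emph{Step 3: an inequality for each pair.}
We claim that
\begin{equation}\label{eq:pair}
-u_i\cdot a_j<\frac{h_i}{d}+\gamma_{ij}(h_i-h_j)\qquad(i\ne j).
\end{equation}
Write $\omega=\omega_{ij}$. If $\omega=\pi$, then $u_i=u_j$ and $\gamma_{ij}=1$, so \eqref{eq:pair} follows from $h_i>0$. Otherwise, let
\[
v=\frac{\sin(\omega-\phi)\,u_i-\sin\phi\;u_j}{\sin\omega}.
\]
Its component along $u_i$ is $\cos\phi$, and its component orthogonal to $u_i$ has length $\sin\phi$. Thus \eqref{eq:cap} applies and gives
\begin{equation}\label{eq:rot}
-\sin(\omega-\phi)\,u_i\cdot a_j+h_j\sin\phi<\kappa h_i\sin\omega .
\end{equation}
The addition formulas give
\[
\kappa\sin\omega=\cos(\theta-\phi)\sin\omega
=\cos\theta\,\sin(\omega-\phi)+\sin\phi\,\cos(\omega-\theta)
\le\frac{\sin(\omega-\phi)}{d}+\sin\phi .
\]
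Insert this bound in \eqref{eq:rot} and divide by $\sin(\omega-\phi)$. This proves \eqref{eq:pair}.

\emph{Step 4: summation.}
Put $y_i=b_ih_i$. Multiply \eqref{eq:pair} by $b_ib_jh_j>0$ and sum over all ordered pairs $i\ne j$. By \eqref{eq:bary}, $-\sum_{i\ne j}b_iu_i=b_ju_j$ for each $j$, so the left sides sum to $\sum_jy_j^2$. Since $\gamma_{ij}$ is symmetric, we obtain
\[
\sum_jy_j^2<\frac1d\sum_{i\ne j}y_iy_j-\sum_{i<j}b_ib_j\gamma_{ij}(h_i-h_j)^2
\le\frac{k-1}{d}\sum_jy_j^2\le\sum_jy_j^2 .
\]
This contradiction proves \eqref{eq:geo}.

\subsection{Optimality of the constant}

The vertices of the regular simplex satisfy $\sum_iv_i=0$ and $v_i\cdot v_j=-1/d$ for $i\ne j$. For every $y\in\R^d$,
\begin{equation}\label{eq:simplexmedian}
\frac1{d+1}\sum_i|v_i-y|\ge\frac1{d+1}\sum_iv_i\cdot(v_i-y)=1 .
\end{equation}
For $t\in[0,1]$, let $A_t=\{tv_0,\dots,tv_d\}$. Then $\near_{A_t}(v_i)=1-t$ and $\far_{A_t}(v_i)=\sqrt{1+2t/d+t^2}$. We claim that some $t\in[0,1]$ satisfies
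\begin{equation}\label{eq:t}
q(1-t)+p\sqrt{1+2t/d+t^2}=\beta_d(p).
\end{equation}
For $p\le\bar p_d$, take $t=1$. For $p\ge d/(d+1)$, take $t=0$. In between, take $t=\sin\phi/\sin(\theta-\phi)$, which lies in $[0,1]$. Then
\[
(1+t\cos\theta,\;t\sin\theta)=\frac{\sin\theta}{\sin(\theta-\phi)}\,(\cos\phi,\;\sin\phi),
\]
so the square root in \eqref{eq:t} equals $\sin\theta/\sin(\theta-\phi)$. The left side of \eqref{eq:t} is therefore
\[
q+p\,\frac{\sin\theta-\cos(\theta-\phi)\sin\phi}{\sin(\theta-\phi)}=q+p\cos\phi=\beta_d(p).
\]
Now suppose that \eqref{eq:geo} holds for this $A_t$ with a constant $\beta'\ge0$ and some centre. Averaging over $x=v_0,\dots,v_d$ and using \eqref{eq:simplexmedian} gives $\beta'\le\beta_d(p)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:even}}

\begin{IEEEproof}
(i) By \eqref{eq:even} and Proposition~\ref{prop:geo}, every nonempty finite $A$ satisfies
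\[
\Phi(A)\ge\beta_d(p)\,\E|X-z_A|-2\delta\ge\beta_d(p)\,\Pmax-2\delta.
\]
Apply Lemma~\ref{lem:dual}.

(ii) The $d+1$ balls of $\psi_\varepsilon$ are disjoint, have equal mass, and have means $v_i$. Jensen's inequality and \eqref{eq:simplexmedian} give $\Pmax\ge1$.

Given a cache with hit ratio $p$, choose $t$ as in \eqref{eq:t}. Let the adversary guess $tv_j$, where $v_j$ is a vertex nearest to the query. An uncovered user in the ball about $v_i$ queries within $Q+\varepsilon\le0.7$ of $v_i$. Distinct vertices are more than $\sqrt2>1.4$ apart. Hence $j=i$, and the error is at most $1-t+\varepsilon$. For a covered user, the error is at most $\sqrt{1+2t/d+t^2}+\varepsilon$. By \eqref{eq:t}, every strategy has $\Pi(f)\le\beta_d(p)+\varepsilon\le(\beta_d(p)+\varepsilon)\Pmax$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

\begin{IEEEproof}
Translate so that $z=0$, and write $s=s(\psi)$ and $p^*=p^*(\psi)$. Put $h_A(v)=\max_{a\in A}a\cdot v$, so that $H(\pm A)=\E\,h_A(\pm U)$.

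Since $\E U=0$, we have $\E\max\{e\cdot U,0\}=\frac12\E|e\cdot U|$. This is continuous in the unit vector $e$, and it is positive because hyperplanes are $\psi$-null. Hence $\sigma>0$.

The identity $\E U=0$ also makes $H$ invariant under translations of $A$. Call a finite set \emph{normalized} if $0\in A$ and $\max_{a\in A}|a|=1$. Any finite set with at least two points can be normalized by translation and scaling. A normalized set contains the origin and a unit vector, so $\sigma\le H(\pm A)\le1$. Thus $s$ is finite. A set $\{e,-e\}$ shows that $s\ge1$.

(i) For $x\ne0$, we have $|x-a|\ge|x|-a\cdot u(x)$. Consequently,
\[
\near_A(x)\ge|x|-h_A(u(x)),\qquad\far_A(x)\ge|x|+h_A(-u(x)).
\]
Hence $\Phi(A)\ge\Pmax+\Delta(A)$, where
\[
\Delta(A)=\int_{\Xin}\xi_A\,d\psi-H(A),\qquad \xi_A(x)=h_A(u(x))+h_A(-u(x)).
\]
The quantity $\Delta(A)$ is translation invariant and positively homogeneous, and it vanishes on single points. By Lemma~\ref{lem:dual}, it suffices to show that $\Delta(A)\ge0$ for normalized $A$.

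For such a set, $h_A$ is $1$-Lipschitz and takes values in $[0,1]$ on the unit ball. The map $x\mapsto x/\max\{|x|,\rho\}$ is $(1/\rho)$-Lipschitz, since it is the projection of $x/\rho$ onto the unit ball. Replace $u(x)$ by this map in the definition of $\xi_A$. The resulting function is $(2/\rho)$-Lipschitz. It agrees with $\xi_A$ for $|x|\ge\rho$, and differs from it by at most $2$ elsewhere. Therefore
\[
\int(\mathbf 1_{\Xin}-p)\,\xi_A\,d\psi\ge-2\delta/\rho-2\Pr(|X|<\rho).
\]
Condition \eqref{eq:criterion} implies $p\ge p^*$, so
\[
p\int\xi_A\,d\psi-H(A)=pH(-A)-qH(A)\ge(p-qs)H(-A)=(1+s)(p-p^*)H(-A)\ge2\sigma(p-p^*).
\]
Adding the last two displays and using \eqref{eq:criterion} gives $\Delta(A)\ge0$.

For an evenly spread sequence with limit $p>p^*$, choose $\rho$ with $\Pr(|X|<\rho)<\sigma(p-p^*)$. Then \eqref{eq:criterion} holds for all large $n$.

(ii) If $p<p^*$, then $p<qs$, so some finite set $A$ has $pH(-A)<qH(A)$. For $x\ne0$, as $t\downarrow0$,
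\[
\frac{\near_{tA}(x)-|x|}{t}\to-h_A(u(x)),\qquad\frac{\far_{tA}(x)-|x|}{t}\to h_A(-u(x)).
\]
Both quotients are bounded in absolute value by $\max_{a\in A}|a|$. By dominated convergence, some $t>0$ satisfies
\begin{equation}\label{eq:gain}
\int(q\near_{tA}+p\far_{tA})\,d\psi<\Pmax .
\end{equation}
Lemma~\ref{lem:dual} and \eqref{eq:even} give
\[
\Popt_n\le\int(q_n\near_{tA}+p_n\far_{tA})\,d\psi+2\delta_n+2Q_n.
\]
The right side converges to the left side of \eqref{eq:gain}.

(iii) Since $s\ge1$, we have $p^*\ge1/2$. If $p^*>d/(d+1)$, then \eqref{eq:gain} holds at $p=d/(d+1)$ for some finite set. This contradicts Proposition~\ref{prop:geo}, because $\beta_d(d/(d+1))=1$.

By (i), (ii) and Lemma~\ref{lem:grid}, the number $p^*$ does not depend on the choice of median. For a centrally symmetric prior, choose the centre of symmetry. Then $U$ and $-U$ have the same law, so $s=1$ and $p^*=1/2$.

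Finally, fix $0<p<d/(d+1)$, and let $\varepsilon\le1/5$ satisfy $\varepsilon<1-\beta_d(p)$. Lemma~\ref{lem:grid} provides an evenly spread sequence for $\psi_\varepsilon$ with limit $p$. By Proposition~\ref{prop:even}(ii) and the continuity of $\beta_d$, it fails to give full privacy for all large $n$. Part (i) then forces $p^*(\psi_\varepsilon)\ge p$. Hence $p^*(\psi_\varepsilon)\to d/(d+1)$ as $\varepsilon\to0$.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:grid}}

\begin{IEEEproof}
The function $\tau_2$ is nonincreasing and equals $\pi/\lambda^2$ for $\lambda\ge2$. If $\lambda<\sqrt{3\pi/2}$, then $\tau_2(\lambda)>2/3$. Lemma~\ref{lem:grid} and Proposition~\ref{prop:threshold}(i) and (iii) show that the grid gives full privacy for all small $Q$. Adding entries to a cache only removes constraints on the strategy, so full privacy persists.

If $\lambda>\sqrt{3\pi/2}$, then $\tau_2(\lambda)<2/3$. Choose $\varepsilon$ with $p^*(\psi_\varepsilon)>\tau_2(\lambda)$, and apply Proposition~\ref{prop:threshold}(ii).
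\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:hide}}

\begin{IEEEproof}
If the adversary guesses $y$ after silence, the covered users contribute
\[
\int_{\Xin}|x-y|\,\psi(dx)\ge p\,\E|X-y|-\delta\ge p\,\Pmax-\delta
\]
to its error. This proves the lower bound. For the upper bound, let it guess the median $z$ after silence, and $x'$ after a query $x'$. Its error is then at most $p\,\Pmax+\delta+qQ$.

For the last claim, let $\M$ be the unit ball. Put mass $p$ at $0$ and mass $q/2$ at each of $\pm e_1$. Take $C=\{0\}$ and $Q<1$, so that the hit ratio is $p$ and $\Pmax=q$. Guessing $0$ after silence and $x'$ after a query gives $\Phide\le qQ=Q\,\Pmax$. Now let $Q\to0$.
\end{IEEEproof}

\end{document}
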